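\documentclass{article}

\usepackage{amsmath,latexsym,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage{geometry}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\cl}{\mathrm{cl}\,}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\Large{\textbf{Approximate Implementation of Bilinear Hamiltonian Interactions among Many Linear Quantum Stochastic Systems via Planar Feedback Networks}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feedback loop with $m$ field channels can implement any bilinear Hamiltonian interaction of rank at most $2m$ between two Linear Quantum Stochastic Systems (LQSSs). We ask which interactions among many LQSSs can be implemented when the systems must share a prescribed network of channels. The channels are lossless and without delay, and the linear components are unrestricted. We answer the question for planar networks with all systems on one face, and for arbitrary networks with at most three systems: an interaction can be implemented to arbitrary accuracy if and only if its rank across every cut is at most the number of channels in that cut. A dense open subset of these interactions is implemented exactly. In particular, a single loop with $\lfloor N/2\rfloor$ channels, and no fewer, implements almost every interaction among $N$ oscillators. The criterion can fail if exactness is required, or if one system lies off the common face.
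\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear Quantum Stochastic Systems (LQSSs) describe harmonic oscillators coupled to travelling bosonic fields. They model many optical, microwave and opto-mechanical devices, and they serve as building blocks for coherent feedback controllers. When the propagation delays are negligible, a network of such systems is again an LQSS, with parameters given by algebraic reduction rules \cite{GJ09,GGY08,GJN10}.

Two LQSSs may be coupled through fields, or directly, through a bilinear Hamiltonian. Direct couplings arise naturally in design. For instance, the synthesis theorem of \cite{NJD09} builds a general LQSS from single oscillators, with a direct coupling for every pair. Fields, however, are easier to route between separate devices, so one would like to produce direct couplings by means of fields.

In \cite{Nur10}, this is done with a separate feedback loop for each pair of oscillators. Grivopoulos and Petersen \cite{GP16} consider two systems of arbitrary size. They show that an interaction matrix $\bar R_{AB}$ is produced by one loop with $m$ channels, whenever $m\geq\lceil\frac12\Rank(\bar R_{AB})\rceil$. Related schemes, in which a beam visits the systems several times, are studied in \cite{KGTH19}. In these works the connections are designed together with the interaction. The bound of \cite{GP16} suggests a different point of view: each channel between $A$ and $B$, in either direction, carries one unit of rank. Suppose that the channels among many systems are laid out in advance. Is rank then the only resource that has to be counted?

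Routing the pairwise interactions separately does not answer this question. A generic interaction among $N$ oscillators on a ring would require of the order of $N^2$ channels on some link, although its rank across any cut is at most $N$. Nor does classical realization theory answer it. There, cut ranks determine the minimal state dimensions on a tree \cite{For01,GCD24}, but the exact realization problem is considerably harder as soon as the graph has a cycle \cite{KV03,CEG19}. In addition, the components of a quantum network must preserve commutation relations.

In this paper, we show that the answer is yes, in the sense of arbitrarily accurate implementation, for every planar network whose systems lie on one face, see Theorem \ref{thm:main}. The network may have any number of cycles and of static interior nodes, and the systems may have any numbers of modes. No spare channels are required. The same conclusion holds for every network with at most three systems. For a ring, this gives the least number of channels that approximates any given interaction, and the least number that implements a generic interaction exactly, see Theorem \ref{thm:ring}. That theorem also shows that special interactions can need arbitrarily many more channels exactly than approximately. Theorem \ref{thm:counter} shows that the hypothesis of a common face cannot be dropped. As in \cite{GP16}, losses and delays are neglected, active components are allowed, and the self-Hamiltonians of the systems may be modified. We place no bound on the parameters of the components.

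The proof borrows several ideas. We describe components by Lagrangian subspaces, as is done for electrical circuits in \cite{BF18,Jek16}. We use the minimal-span bases of coding theory \cite{KS95}, and the idea that a generator may be sent around a cycle the other way, which comes from tail-biting trellises and their duality \cite{KV03,GLW11}. The spans form a chord diagram that records the cut ranks, much as the medial strands of a circular planar resistor network do \cite{CIM98,Lam14,Jek16}. We route these chords by the theorem of Okamura and Seymour \cite{OS81}. The step that joins these ingredients is Lemma \ref{lem:open}. It shows that, after an arbitrarily small perturbation, \emph{any} two chords can be made to share one quantum channel.

Section \ref{sec:background} fixes the notation and the network model, and recalls two theorems on disjoint paths. Section \ref{sec:main} states and proves the main result. Section \ref{sec:ring} applies it to rings and examines its hypotheses. An example is worked out in Section \ref{sec:example}.

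\section{Background Material}
\label{sec:background}

\subsection{Notation and terminology}
\label{subsec:notation}

All matrices and vector spaces are real.
\begin{enumerate}
\item Quadratures are ordered mode by mode, and channel by channel. Accordingly, $\J$ is block-diagonal, with blocks $\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$ and with size given by the context. We write $X^{\sharp}=-\J X^{\top}\J$. A square matrix $D$ is \emph{symplectic} if $D^{\top}\J D=\J$.

\item Graphs $G=(V,E)$ are finite. Parallel edges are allowed, but no edge joins a vertex to itself. For $W\subseteq V$, $\delta(W)$ is the set of edges between $W$ and its complement $W^c$, in either direction. Paths, cycles and connectedness refer to the underlying undirected graph.

\item \label{item:dense} In a symplectic space $(Z,\omega)$, orthogonality always refers to $\omega$. A subspace $L$ is \emph{Lagrangian} if $L=L^{\perp}$. If $\dim Z=2r$, the Lagrangian subspaces form a connected real-analytic manifold of dimension $r(r+1)/2$. Hence, those on which a given set of $r$ linear coordinates is independent form an open set, which is dense unless it is empty.

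\item \label{item:reduction} Let $F\subset Z\oplus Y$ and $\Delta\subset Y$ be Lagrangian, with $F\cap\Delta=0$. Put
\[ F/\Delta=\{z\in Z:\ z+y\in F\ \text{for some}\ y\in\Delta\}. \]
Since $(F+Z+\Delta)^{\perp}=F\cap\Delta=0$, the spaces $F$ and $Z\oplus\Delta$ are transversal. Their intersection has dimension $\frac12\dim Z$, and it projects injectively onto $F/\Delta$, on which $\omega$ vanishes. Thus $F/\Delta$ is Lagrangian. The condition $F\cap\Delta=0$ is open, and under it $F/\Delta$ depends continuously on $F$.

\item \label{item:semialg} The closure of a set $A$ is denoted by $\cl A$. If $A$ is semialgebraic and nonempty, then $\dim\cl A=\dim A$ and $\dim(\cl A\setminus A)<\dim A$. The image of $A$ under a semialgebraic map is semialgebraic, of dimension at most $\dim A$ \cite[Chapter 2]{BCR98}.
\end{enumerate}

\subsection{Feedback Networks of Linear Quantum Stochastic Systems}
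\label{subsec:networks}

A \emph{network} is a directed graph $G$ in which every vertex has as many incoming as outgoing edges, together with a number of modes $n_v\geq0$ for every vertex. Each edge is one field channel. The vertices with $n_v>0$ are the \emph{systems}, and the others are static linear components. Vertex $v$ has a vector $x_v$ of $2n_v$ position and momentum operators, and obeys the quantum stochastic differential equations
\begin{eqnarray}
dx_v&=&(\J R_v-\tfrac12C_v^{\sharp}C_v)\,x_v\,dt-C_v^{\sharp}D_v\,d\mathcal U_v+d\mathcal E_v,\nonumber\\
d\mathcal Y_v&=&C_vx_v\,dt+D_v\,d\mathcal U_v. \label{eq:QSDE}
\end{eqnarray}
Here, $\mathcal U_v$ and $\mathcal Y_v$ are the quadratures of the fields on the incoming and outgoing edges. The symmetric matrix $R_v$, the coupling matrix $C_v$, and the symplectic matrix $D_v$ are free design parameters. The term $d\mathcal E_v=-\frac12\bar C_v^{\sharp}\bar C_vx_v\,dt-\bar C_v^{\sharp}\bar D_v\,d\bar{\mathcal U}_v$ is due to the external ports of the system. These ports are left unchanged and take no part in the interconnection.

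Write the field differential on the edge $e$ as $s_e\,dt$. Let $u_v$ and $y_v$ collect the $s_e$ of the edges that enter and leave $v$, respectively. Then (\ref{eq:QSDE}) becomes $dx_v=\J\xi_v\,dt+d\mathcal E_v$, where
\begin{equation}
y_v=C_vx_v+D_vu_v,\qquad \xi_v=R_vx_v+C_v^{\top}\J\,(\tfrac12C_vx_v+D_vu_v). \label{eq:node}
\end{equation}
Taken over all vertices, the first of these equations reads $s=Cx+\Sigma s$, where $C$ is assembled from the $C_v$, and the symplectic matrix $\Sigma$ from the $D_v$. The interconnection is \emph{well posed} if $I-\Sigma$ is invertible. In that case, the internal fields do have the noise-free form that we assumed, and $\xi=\bar Rx$, with
\begin{equation}
\bar R=\diag(R_v)+\tfrac12\,C^{\top}\J\,(I+\Sigma)(I-\Sigma)^{-1}C. \label{eq:Rbar}
\end{equation}
This matrix is symmetric. The systems therefore evolve exactly as if they had the joint Hamiltonian $\frac12x^{\top}\bar Rx$, which contains a direct interaction $x_v^{\top}\bar R_{vw}x_w$ for every pair.

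Let $\mathcal R(G)$ be the set of all matrices (\ref{eq:Rbar}) given by well-posed interconnections. We call its elements \emph{implementable}, and those of $\cl\mathcal R(G)$ \emph{approximable}. Since the $R_v$ are free, only the off-diagonal blocks of $\bar R$ matter. The model of \cite{GP16} is the network with two vertices and $m$ edges in each direction.

\subsection{Edge-Disjoint Paths}
\label{subsec:paths}

We shall use two theorems on undirected graphs, see also \cite[Chapters 73 and 74]{Sch03}.

\medskip\noindent\textbf{The Okamura--Seymour theorem} \cite{OS81}. \emph{Consider a plane graph and a list of pairs of vertices, all on the outer face. Suppose that, at every vertex, the degree plus the number of its occurrences in the list is even. Suppose also that every vertex set $W$ separates at most $|\delta(W)|$ of the pairs. Then the pairs can be joined by edge-disjoint paths.}

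\medskip\noindent A pair of equal vertices is joined by a path with no edges.

\medskip\noindent\textbf{The Lov\'asz--Cherkassky theorem} \cite{Lov76,Che77}. \emph{Let $T$ be a set of vertices, and suppose that every vertex outside $T$ has even degree. For $t\in T$, let $\lambda(t)=\min\{|\delta(W)|:W\cap T=\{t\}\}$. Then there are edge-disjoint paths, each joining two distinct vertices of $T$, such that every $t\in T$ is an end of exactly $\lambda(t)$ of them.}

\section{Bilinear Hamiltonian Interactions via Planar Feedback Networks}
\label{sec:main}

For a set $W$ of vertices, let $\bar R_{W,W^c}$ be the submatrix of $\bar R$ with block rows in $W$ and block columns in $W^c$. Let $\mathcal C(G)$ be the closed set of symmetric matrices that satisfy the \emph{cut condition}
\begin{equation}
\Rank(\bar R_{W,W^c})\leq|\delta(W)|\quad\text{for all }W\subseteq V. \label{eq:cut}
\end{equation}
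Our main result is the following:

\begin{theorem}\label{thm:main}
For every network $G$, we have $\cl\mathcal R(G)\subseteq\mathcal C(G)$. Suppose that either
\begin{enumerate}
\item[(a)] $G$ can be drawn in the plane without crossings and with all systems on the boundary of one face, or
\item[(b)] $G$ has at most three systems.
\end{enumerate}
Then $\cl\mathcal R(G)=\mathcal C(G)$. Moreover, $\mathcal R(G)$ then contains a subset that is open and dense in $\mathcal C(G)$.
\end{theorem}

The proof removes the channels one at a time. A graph with one channel removed no longer has equal numbers of inputs and outputs at each vertex. So, we first restate the problem in a form that does not distinguish inputs from outputs.

\subsection{Networks of Lagrangian Subspaces}

Let $G$ be any directed graph. We equip it with \emph{sites} $1,\ldots,N$. Site $j$ carries a symplectic space $Z_j$ and is attached to a vertex $\pi(j)$. A vertex may have several sites, or none. For a set $S$ of sites, let $Z_S=\bigoplus_{j\in S}Z_j$, and let $Z$ be the sum over all sites. For a Lagrangian subspace $L\subset Z$, put
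\[ L_S=L\cap Z_S,\qquad \rho_L(S)=\tfrac12\dim Z_S-\dim L_S. \]
For a vertex set $W$, the symbols $Z_W$, $L_W$ and $\rho_L(W)$ refer to $S=\pi^{-1}(W)$. Within $Z_S$, the orthogonal complement of the projection $\pr_SL$ is $L_S$. Hence,
\begin{equation}
\dim\pr_SL+\dim L_S=\dim Z_S. \label{eq:duality}
\end{equation}
Since $\dim\pr_SL=\dim L-\dim L_{S^c}$, it follows that $\rho_L(S)=\rho_L(S^c)$. Also, $\rho_L$ is subadditive on disjoint sets, because $L_{S\cup S'}\supseteq L_S\oplus L_{S'}$.

Each end of an edge carries a copy of $\R^2$, with the form $s^{\top}\J s'$ at the head and its negative at the tail. A \emph{configuration} assigns to each vertex $v$ a Lagrangian subspace $\Lambda_v$ of the sum of $Z_{\{v\}}$ and the planes of the edge ends at $v$. A \emph{solution} is a pair $(z,s)\in Z\times(\R^2)^E$ whose components at each $v$ lie in $\Lambda_v$, where $s_e$ is used at both ends of $e$. The configuration is \emph{regular} if $z=0$ implies $s=0$ for solutions. Its \emph{behaviour} is the set of all $z$ that occur in solutions.

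Apply item \ref{item:reduction} of Subsection \ref{subsec:notation} to $F=\bigoplus_v\Lambda_v$, and to the subspace $\Delta$ on which the two ends of every edge agree. We find that regularity is an open condition, and that the behaviour of a regular configuration is Lagrangian and depends continuously on the configuration. Let $\mathcal B(G)$ be the closure of the set of these behaviours. It does not depend on the directions of the edges, since reversing $e$ is compensated by the substitution $s_e\mapsto\diag(1,-1)s_e$.

In a network, we give each system $v$ one site. Its space has coordinates $(x_v,\xi_v)\in\R^{4n_v}$ and the form $x_v^{\top}\xi_v'-\xi_v^{\top}x_v'$. The graph $L=\{\xi=\bar Rx\}$ of a symmetric matrix is Lagrangian, and $L_W$ is isomorphic to the kernel of $\bar R_{W^c,W}$. Therefore,
\begin{equation}
\rho_L(W)=\Rank(\bar R_{W,W^c}). \label{eq:rho}
\end{equation}

\begin{lemma}\label{lem:translate}
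Let $G$ be a network. The graph of an implementable matrix is the behaviour of a regular configuration. Conversely, a symmetric matrix whose graph lies in $\mathcal B(G)$ is approximable.
\end{lemma}
\textbf{Proof:} We omit the index $v$. The form at a vertex is $x^{\top}\xi'-\xi^{\top}x'+u^{\top}\J u'-y^{\top}\J y'$. A subspace $\{y=Cx+Du,\ \xi=Ax+Bu\}$ has half the dimension of the whole space, because $u$ and $y$ have the same size. Substitution shows that it is Lagrangian exactly when
\[ D^{\top}\J D=\J,\qquad B=C^{\top}\J D,\qquad A-A^{\top}=C^{\top}\J C. \]
The last equation says that $R=A-\frac12C^{\top}\J C$ is symmetric. So, the subspaces (\ref{eq:node}) are precisely the Lagrangian subspaces on which the coordinates $(x,u)$ are independent. They form a nonempty, hence dense, open set. A well-posed interconnection is a regular configuration, since $x=0$ implies $s=0$, and its behaviour is the graph of (\ref{eq:Rbar}).

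Now let the graph of $\bar R$ lie in $\mathcal B(G)$. Take a regular configuration with a nearby behaviour, and perturb it so that every $\Lambda_v$ has the form (\ref{eq:node}). The new behaviour is the graph of a symmetric matrix $\bar R'$, as close to $\bar R$ as we wish. If $\Sigma s=s$, then (\ref{eq:node}) gives a solution with this $s$ and with $x=0$. It has $\xi=\bar R'x=0$, so regularity forces $s=0$. Thus, the interconnection is well posed, and $\bar R'\in\mathcal R(G)$. $\blacksquare$

\begin{lemma}\label{lem:operations}
Let $G$ be a directed graph with sites.
\begin{enumerate}
\item[(i)] Let $G'$ be obtained by deleting an edge $e$ and turning the planes at its two ends into new sites. Let $\Delta$ be the diagonal in the sum of these planes. If $L'\in\mathcal B(G')$ and $L'\cap\Delta=0$, then $L'/\Delta\in\mathcal B(G)$.
\item[(ii)] Let $G^+$ be $G$ with one more site, which carries a plane, and let $\ell$ be a line in that plane. If $L\oplus\ell\in\mathcal B(G^+)$, then $L\in\mathcal B(G)$.
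\end{enumerate}
\end{lemma}
\textbf{Proof:} (i) Take a regular configuration on $G'$ whose behaviour $F$ is close to $L'$, so that $F\cap\Delta=0$. The same subspaces form a configuration on $G$, with behaviour $F/\Delta$. A solution on $G$ with $z=0$ has $(s_e,s_e)\in F\cap\Delta$. Hence $s_e=0$, and then $s=0$. So, the configuration is regular. Finally, $F/\Delta\to L'/\Delta$ as $F\to L'$.

(ii) Let the extra site be attached to $v$, and let $\ell'\neq\ell$ be another line in its plane. Take a regular configuration on $G^+$ whose behaviour $F$ is close to $L\oplus\ell$, so that $F\cap\ell'=0$. A vector in $\Lambda_v\cap\ell'$ gives a solution with $s=0$, so $\Lambda_v\cap\ell'=0$ as well. Replace $\Lambda_v$ by $\Lambda_v/\ell'$. This gives a configuration on $G$, which is regular because $F\cap\ell'=0$. Its behaviour $F/\ell'$ tends to $L$ as $F\to L\oplus\ell$. $\blacksquare$

\subsection{The Chords of a Lagrangian Subspace}

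We now use the order of the sites. Write $g(j)$ for the component of $g\in Z$ at site $j$. A nonzero vector \emph{starts} at its first nonzero component, say at site $a$, and \emph{ends} at its last, say at site $b$. Its \emph{span} is the interval $[a,b]$. A family of nonzero vectors is \emph{left-independent} if, for each $j$, the components at $j$ of the members that start at $j$ are linearly independent. \emph{Right-independence} is defined in the same way, using the ends. Either property implies linear independence.

A \emph{minimal-span basis} of a subspace is a basis with both properties. Any basis of least total span length is one. Indeed, given a dependence among first components at a site, we could replace the longest member involved by the corresponding combination, which is shorter. The same applies to last components. If a minimal-span basis of $L$ has the spans $[a_k,b_k]$, we call the pairs $(a_k,b_k)$ the \emph{chords} of $L$. It may happen that $a_k=b_k$. A \emph{cyclic interval} of sites is an interval, possibly empty, or the complement of one.

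\begin{lemma}\label{lem:chords}
Let $L\subset Z$ be Lagrangian. Then, site $j$ occurs exactly $\dim Z_j$ times as an endpoint of a chord. For every cyclic interval $S$, the number of chords with exactly one endpoint in $S$ is $2\rho_L(S)$.
\end{lemma}
\textbf{Proof:} A linear combination of the basis vectors starts at the earliest start, and ends at the latest end, of the vectors involved. Hence, $\dim\pr_{[1,j]}L=\#\{k:a_k\leq j\}$, and for an interval $S$, $\dim L_S$ is the number of spans contained in $S$. By (\ref{eq:duality}),
\[ \#\{k:a_k\leq j\}+\#\{k:b_k\leq j\}=\dim Z_{[1,j]}, \]
which proves the first statement. An interval $S$ therefore contains $\dim Z_S$ endpoints, of which $2\dim L_S$ belong to chords inside $S$. This proves the second statement for intervals. It holds for their complements because $\rho_L(S)=\rho_L(S^c)$. $\blacksquare$

\medskip
Add two sites, $0$ and $N+1$, which carry the plane $\R^2$ with opposite symplectic forms. They represent the two ends of a channel. Let $\Delta\subset Z_0\oplus Z_{N+1}$ be the diagonal. The next lemma sends two prescribed chords through this channel, and leaves all other chords in place.

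\begin{lemma}\label{lem:open}
Let $L\subset Z$ be Lagrangian, with chords $(a_1,b_1),\ldots,(a_r,b_r)$ listed in any order, where $r\geq2$. There are Lagrangian subspaces $L'\subset Z_0\oplus Z\oplus Z_{N+1}$, with $L'\cap\Delta=0$ and with $L'/\Delta$ arbitrarily close to $L$, whose chords are
\begin{equation}
(0,a_1),\ (0,a_2),\ (b_1,N+1),\ (b_2,N+1),\ \text{and}\ (a_k,b_k)\ \text{for}\ k\geq3. \label{eq:newchords}
\end{equation}
\end{lemma}
\textbf{Proof:} Let $g_1,\ldots,g_r$ be the corresponding minimal-span basis.

\emph{Step 1: Two dual vectors.} Fix $i\in\{1,2\}$. By left-independence, the truncations to $[1,a_i]$ of the $g_k$ with $a_k\leq a_i$ are linearly independent. The other $g_k$ vanish on $[1,a_i]$. Hence, there is a vector
\[ f_i\in Z_{[1,a_i]}\quad\text{with}\quad\omega(f_i,g_k)=\delta_{ik},\quad k=1,\ldots,r. \]
We claim that $f_i$ ends at $a_i$, and that the family $f_1,f_2,g_3,\ldots,g_r$ is right-independent. To see both, fix a site $j$ and suppose that
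\[ h=\sum_{i\leq2,\ a_i=j}\alpha_if_i+\sum_{k\geq3,\ b_k=j}\beta_kg_k \]
satisfies $h(j)=0$. Then $h\in Z_{[1,j-1]}$. If $a_i=j$, the vector $g_i$ vanishes on $[1,j-1]$, so $\alpha_i=\omega(h,g_i)=0$. The $\beta_k$ then vanish by the right-independence of the $g_k$.

\emph{Step 2: A perturbation that preserves the supports.} The vectors $f_1$ and $f_2$ are to be matched with the two quadratures of the channel. This requires $\omega(f_1,f_2)\neq0$, which need not hold. Assign the interval $[1,a_i]$ to $f_i$, and the interval $[a_k,b_k]$ to $g_k$, for $k\geq3$. List these $r$ vectors as $w_1,\ldots,w_r$, with intervals $S_1,\ldots,S_r$, so that the right endpoints are nondecreasing. For small $t$, we seek vectors $w_l^t\in Z_{S_l}$, continuous in $t$ and equal to $w_l$ at $t=0$, such that
\begin{equation}
\omega(f_1^t,f_2^t)=\omega(f_1,f_2)+t,\quad\text{and all other pairs are orthogonal.} \label{eq:gram}
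\end{equation}
The unperturbed vectors satisfy (\ref{eq:gram}) at $t=0$.

We construct $w_l^t$ by induction on $l$. Let $k<l$. If the right endpoint of $S_k$ is not in $S_l$, the two intervals are disjoint. In that case, the pair is not $\{f_1,f_2\}$, and the required orthogonality is automatic. Each remaining $k<l$ imposes a linear equation on $w_l^t$, by prescribing $\omega(w_k^t,w_l^t)$. The truncations to $S_l$ of these $w_k$ retain their last components, so they are linearly independent by Step 1. Thus, the linear system has full row rank at $t=0$, and hence for small $t$. Let $w_l^t$ be its solution nearest to $w_l$, in a fixed Euclidean norm. This solution is continuous in $t$, and equals $w_l$ at $t=0$.

In the same way, but with no restriction on supports, let $g_1^t$ be the vector nearest to $g_1$ that is orthogonal to $g_3^t,\ldots,g_r^t$. Let $g_2^t$ be the vector nearest to $g_2$ that is orthogonal to these and to $g_1^t$. Then, $L^t=\Span(g_1^t,\ldots,g_r^t)$ is Lagrangian, and $L^t\to L$ as $t\to0$.

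For all sufficiently small $t\neq0$, we have $\omega(f_1^t,f_2^t)\neq0$, and the following open conditions persist. The vectors $g_k^t$, $k\geq3$, have spans $[a_k,b_k]$ and are left-independent. The vector $f_i^t$ ends at $a_i$, and the family $w_1^t,\ldots,w_r^t$ is right-independent. The matrix $[\omega(f_i^t,g_k^t)]_{i,k\leq2}$ is invertible. Fix such a $t$.

\emph{Step 3: Construction of $L'$.} Put $U=\Span(g_3^t,\ldots,g_r^t)$ and $P=\Span(f_1^t,f_2^t)$. The space $U^{\perp}$ has dimension $r+2$ and radical $U$, and it contains the symplectic plane $P$. Hence,
\[ U^{\perp}=U\oplus P\oplus Q, \]
for a symplectic plane $Q$ orthogonal to $P$. Since $U\subset L^t\subset U^{\perp}$, we have $L^t=U\oplus K$, with $K$ Lagrangian in $P\oplus Q$. The invertibility of $[\omega(f_i^t,g_k^t)]_{i,k\leq2}$ gives $K\cap P=0$. The symmetry of $\rho_K$ then gives $K\cap Q=0$. So, $K=\{p+\phi p:p\in P\}$, for an isomorphism $\phi:P\to Q$ that reverses the sign of the form.

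Choose an isomorphism $\kappa:P\to\R^2$ that reverses the sign of the form as a map into $Z_0$. It then preserves the form as a map into $Z_{N+1}$. Define
\[ L'=\{(\kappa p,\ g+p+\phi p',\ \kappa p'):\ g\in U,\ p,p'\in P\}. \]
This space has dimension $r+2$. The form vanishes on it, since the terms in $p$ cancel, and so do those in $p'$. Thus, $L'$ is Lagrangian. Its middle component vanishes only for $g=p=p'=0$, so $L'\cap\Delta=0$. Setting $p=p'$ shows that $L'/\Delta=U\oplus K=L^t$.

\emph{Step 4: The chords of $L'$.} The vectors $(\kappa f_i^t,f_i^t,0)$, $i=1,2$, and $(0,g_k^t,0)$, $k\geq3$, form a basis of $L'_{[0,N]}$. By Step 2, they are left- and right-independent, with spans $[0,a_i]$ and $[a_k,b_k]$. Complete them to a basis of $L'$ by two vectors $h_1,h_2$, chosen so that the sum of their starting sites is as large as possible. These two vectors end at $N+1$, with independent last components. A dependence among first components would involve $h_1$ or $h_2$, and would allow us to replace that vector by one that starts later. So, we have a minimal-span basis of $L'$. By Lemma \ref{lem:chords}, each of the sites $1,\ldots,N$ is an endpoint equally often for $L$ and for $L'$. Hence, the starting sites of $h_1,h_2$ are $b_1,b_2$, in some order. $\blacksquare$

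\subsection{Routing the Chords}

We say that a graph with sites is \emph{drawn in a disc} if the following holds. The sites are distinct points on the boundary circle, in their cyclic order. The graph lies in the interior. Each site $j$ is joined to $\pi(j)$ by a curve, called its \emph{lead}, and the edges and leads do not cross. A vertex set $W$ is an \emph{interval set} if $\pi^{-1}(W)$ is a cyclic interval. The following reduction is standard in the theory of planar flows.

\begin{lemma}\label{lem:interval}
Let $G$ be drawn in a disc. Let $\varphi$ be a function of vertex sets that is subadditive on disjoint sets, with $\varphi(\emptyset)=0$ and $\varphi(W)=\varphi(W^c)$. If $\varphi(W)\leq|\delta(W)|$ for all interval sets, then the same is true for all vertex sets.
\end{lemma}
\textbf{Proof:} We may assume that $G$ is connected, by adding non-crossing dummy edges that are not counted in $\delta$. If $W_1,W_2,\ldots$ are the components of the subgraph induced by $W$, then $\delta(W)$ is the disjoint union of the $\delta(W_i)$. By subadditivity, it suffices to treat connected $W$. By symmetry and the same argument, it then suffices to treat each component of $W^c$. Such a component is connected, and so is its complement. By the Jordan curve theorem, the sites of two disjoint connected vertex sets cannot alternate around the circle. Hence, the component is an interval set. $\blacksquare$

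\begin{proposition}\label{prop:planar}
Let $G$ be any directed graph with sites that is drawn in a disc. If $L\subset Z$ is Lagrangian, and $\rho_L(W)\leq|\delta(W)|$ for all $W\subseteq V$, then $L\in\mathcal B(G)$.
\end{proposition}
\textbf{Proof:} We use induction on the number of edges, for all choices of sites at once. If there are no edges, then $\rho_L(\{v\})=0$ for every $v$. The subspaces $\Lambda_v=L_{\{v\}}$ then form a regular configuration with behaviour $L$.

Otherwise, choose a curve from the circle to an interior point of some edge $e$, which meets nothing else in the drawing. To find one, follow a curve in general position from the circle until it first meets an edge. If it has crossed any leads, replace the part up to the last crossing by a curve that runs alongside that lead. Now cut $e$, and extend its halves along the two sides of the curve. They become the leads of two new, adjacent sites. Number the sites around the circle so that the new ones are $0$ and $N+1$. We have drawn in a disc the graph $G'$ of Lemma \ref{lem:operations}(i). We write $\delta'$ for its cuts.

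Take the chords $(a_k,b_k)$ of $L$ for this numbering. Let $d(W)$ be the number of pairs $(\pi(a_k),\pi(b_k))$ separated by $W$. For interval sets, Lemma \ref{lem:chords} gives $d(W)=2\rho_L(W)\leq2|\delta(W)|$. By Lemma \ref{lem:interval}, applied to $d/2$, we have $d(W)\leq2|\delta(W)|$ for all $W$. Replace every edge of $G$ by two parallel copies. All degrees are now even, and $v$ occurs in the list of pairs $\dim Z_{\{v\}}$ times, which is also even. By the Okamura--Seymour theorem, the chords can be routed along edge-disjoint simple paths of the doubled graph. The unused edges have even degree at every vertex, so they decompose into cycles. Each path uses at most one copy of $e$, which leaves three cases.

\emph{No path uses a copy of $e$.} Let $L'=\ell\oplus L\oplus\ell'$, where $\ell\subset Z_0$ and $\ell'\subset Z_{N+1}$ are different lines of $\R^2$. Then $L'\cap\Delta=0$ and $L'/\Delta=L$. All the paths lie in the doubled $G'$, so for its interval sets we have $2\rho_{L'}(W)=d(W)\leq2|\delta'(W)|$. By Lemma \ref{lem:interval} and the induction hypothesis, $L'\in\mathcal B(G')$. Lemma \ref{lem:operations}(i) gives $L\in\mathcal B(G)$.

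\emph{Two paths use a copy of $e$.} Number their chords $1$ and $2$, and take $L'$ from Lemma \ref{lem:open}. Deleting the copy of $e$ splits the path of chord $i$ into two paths. These join the vertices of the pairs of sites
\[ \text{either}\quad(0,a_i)\ \text{and}\ (b_i,N+1),\qquad\text{or}\quad(0,b_i)\ \text{and}\ (a_i,N+1). \]
A cyclic interval separates no more pairs of the first alternative than of the second. Indeed, the two numbers have the same parity, so the claim could fail only if they were $2$ and $0$. Then $0$ and $b_i$ would lie on one side, and $a_i$ and $N+1$ on the other. This is impossible for a cyclic interval, since $0<a_i\leq b_i<N+1$.

Consequently, an interval set $W$ of $G'$ separates no more of the chords (\ref{eq:newchords}) than it separates pairs of ends of our edge-disjoint paths in the doubled $G'$. By Lemma \ref{lem:chords}, $2\rho_{L'}(W)\leq2|\delta'(W)|$. As before, we conclude that $L'\in\mathcal B(G')$ and $L'/\Delta\in\mathcal B(G)$. Since $L'/\Delta$ can be arbitrarily close to $L$, and $\mathcal B(G)$ is closed, $L\in\mathcal B(G)$.

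\emph{One path uses a copy of $e$.} The other copy lies on a cycle of unused edges, which passes through $\pi(0)$. Insert an auxiliary site just after site $0$. Let it carry a plane, and attach it to $\pi(0)$ by a lead alongside that of site $0$. For a line $\ell$ in this plane, $L\oplus\ell$ has the chords of $L$, and one more chord with both endpoints at the auxiliary site. Route this chord around the unused cycle. Now two chords use one copy of $e$ each, and the argument of the preceding case applies to $L\oplus\ell$. Lemma \ref{lem:operations}(ii) then gives $L\in\mathcal B(G)$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Necessity.} Let $\bar R$ be implementable. By Lemma \ref{lem:translate}, its graph $L$ is the behaviour of a regular configuration, so each $z\in L$ extends to a unique solution. The solutions with $s_e=0$ for all $e\in\delta(W)$ form a subspace of codimension at most $2|\delta(W)|$. Each of them remains a solution when all its components on one side of the cut are set to zero. Hence, its $z$ lies in $L_W\oplus L_{W^c}$, which has codimension $2\rho_L(W)$ in $L$. By (\ref{eq:rho}), this proves (\ref{eq:cut}). Since $\mathcal C(G)$ is closed, $\cl\mathcal R(G)\subseteq\mathcal C(G)$.

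\emph{Sufficiency.} Let $\bar R\in\mathcal C(G)$, and let $L$ be its graph. By Lemma \ref{lem:translate}, we must show that $L\in\mathcal B(G)$. In case (a), join a point of the given face to all the systems by non-crossing curves, and remove a small disc around that point. On the sphere, what remains is a drawing of $G$ in a disc. So, Proposition \ref{prop:planar} applies.

In case (b), all degrees are even because $G$ is a network. Apply the Lov\'asz--Cherkassky theorem to the set $T$ of systems. Let $G_0$ be the graph on $T$ with one edge for each path obtained. It has at most three vertices, so it can be drawn in a disc. Each of its nontrivial cuts isolates one vertex $t$ and has $\lambda(t)$ edges, and (\ref{eq:cut}) gives $\rho_L(\{t\})\leq\lambda(t)$. By Proposition \ref{prop:planar}, $L\in\mathcal B(G_0)$. Every regular configuration on $G_0$ yields one on $G$, with the same behaviour, as follows. Direct each path like the corresponding edge of $G_0$, which does not affect $\mathcal B(G)$. Impose $s_e=s_{e'}$ on consecutive edges of each path, and impose two different lines at the two ends of each unused edge. Hence, $L\in\mathcal B(G)$.

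\emph{Exactness on a dense open set.} By (\ref{eq:Rbar}), $\mathcal R(G)$ is semialgebraic. Let $O$ be an open ball that meets $\mathcal C(G)=\cl\mathcal R(G)$, and put $A=\mathcal R(G)\cap O\neq\emptyset$. The non-implementable points of $\mathcal C(G)\cap O$ lie in $\cl A\setminus A$. By item \ref{item:semialg} of Subsection \ref{subsec:notation}, their closure has smaller dimension than $A$, so it does not contain $A$. Thus, $\mathcal C(G)\setminus\mathcal R(G)$ is nowhere dense in $\mathcal C(G)$. $\blacksquare$

\section{Rings, and the Limits of the Cut Condition}
\label{sec:ring}

The most direct extension of the model of \cite{GP16} places $N\geq2$ systems on a single loop. The \emph{ring with $m$ channels} has $m$ edges from system $j$ to system $j+1$, for each $j$ modulo $N$. For a set $S$ of systems, let $n(S)=\sum_{j\in S}n_j$. Below, ``almost every'' refers to Lebesgue measure on the symmetric matrices.

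\begin{theorem}\label{thm:ring}
Consider the ring with $m$ channels, and let $S$ range over the cyclic intervals of systems.
\begin{enumerate}
\item[(i)] A symmetric matrix $\bar R$ is approximable if and only if $m\geq\lceil\frac12\max_S\Rank(\bar R_{S,S^c})\rceil$.
\item[(ii)] Let $m_*=\max_S\min\{n(S),n(S^c)\}$. If $m\geq m_*$, every $\bar R$ is approximable, and almost every $\bar R$ is implementable. If $m<m_*$, almost no $\bar R$ is approximable.
\item[(iii)] Let every system have one mode, so that $m_*=\lfloor N/2\rfloor$. Then, every $\bar R$ is implementable if and only if $m\geq N-1$. A chain, with all $\bar R_{j+1,j}$ invertible and $\bar R_{ij}=0$ for $i>j+1$, is implementable only if $m\geq N-1$, although it is approximable with $m=2$.
\end{enumerate}
\end{theorem}
\textbf{Proof:} Every nonempty proper cyclic interval has $|\delta(S)|=2m$. So, (i) follows from Theorem \ref{thm:main} and Lemma \ref{lem:interval}. The block $\bar R_{S,S^c}$ has size $2n(S)\times2n(S^c)$. If $m\geq m_*$, the condition in (i) always holds. The semialgebraic set $\mathcal R(G)$ is then dense, so its complement has lower dimension. If $m<m_*$, the condition forces a minor of some $\bar R_{S,S^c}$ to vanish. This proves (ii).

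For (iii), we make (\ref{eq:Rbar}) explicit. For $j\geq2$, multiply $y_j$ and $C_j$ on the left by the symplectic matrix $(D_j\cdots D_2)^{-1}$. This leaves every $\xi_j$ unchanged, and reduces us to the case $D_2=\cdots=D_N=I$. Write $\Sigma_0$ for the new $D_1$. The ring is well posed exactly when $I-\Sigma_0$ is invertible, and then (\ref{eq:node}) gives
\[ y_N=(I-\Sigma_0)^{-1}\sum_kC_kx_k,\qquad D_iu_i=y_N-\sum_{k\geq i}C_kx_k. \]
With $M=\J(I-\Sigma_0)^{-1}$, we obtain
\begin{equation}
\bar R_{ij}=C_i^{\top}MC_j\quad(i>j),\qquad\bar R_{ii}=R_i+C_i^{\top}(M-\tfrac12\J)C_i. \label{eq:ring}
\end{equation}

The block matrix $[C_i^{\top}MC_j]$, with $2\leq i\leq N$ and $1\leq j\leq N-1$, has rank at most $2m$. For a chain, it is block upper triangular with invertible diagonal blocks, so its rank is $2(N-1)$. Hence, $m\geq N-1$. On the other hand, a cyclic interval cuts at most two links of the chain. The ranks in (i) are thus at most $4$, and $m=2$ suffices for approximation.

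Finally, let $m\geq N-1$. Operate the channels as separate one-channel rings with $\Sigma_0=-I_2$, so that $M=\frac12\J$. Their contributions to $\bar R$ add up. For $i=N,N-1,\ldots,2$ in turn, take a new ring with $C_i=I_2$, and with $C_j=0$ for $j>i$. Choose its $C_j$, $j<i$, so as to bring the blocks $\bar R_{ij}$, $j<i$, to their required values. This does not disturb the block rows already treated. Leave any remaining rings uncoupled, and set the diagonal blocks by means of the $R_i$. $\blacksquare$

\medskip
For $N=2$, the bound in (i) is the one of \cite{GP16}. Part (iii) shows that the closure in Theorem \ref{thm:main} cannot be omitted. We now show that planarity alone is not enough.

\begin{theorem}\label{thm:counter}
There is a planar network with five systems, four of them on one face, for which every symmetric $\bar R$ satisfies the cut condition, but almost no $\bar R$ is approximable.
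\end{theorem}
\textbf{Proof:} Take systems $1,2,3$ with two modes each, and systems $a,b$ with one mode each. Join each of $1,2,3$ to each of $a,b$ by one channel in each direction. This network can be drawn with $a,1,b,3$ on the outer face.

If $W\subseteq\{1,2,3\}$, then $|\delta(W)|=4|W|$, which is the number of rows of $\bar R_{W,W^c}$. Sets that contain both $a$ and $b$ are the complements of these. If $W$ contains exactly one of $a,b$, and $k$ other systems, then $|\delta(W)|=6$. The two sides have $2+4k$ and $2+4(3-k)$ variables, and the smaller number is at most $6$. So, (\ref{eq:cut}) holds on the whole space of symmetric $16\times16$ matrices, which has dimension $136$.

For $i=1,2,3$, the space $Z_i$ and the sum of the four edge planes at $i$ both have dimension $8$. By item \ref{item:dense} of Subsection \ref{subsec:notation}, any regular configuration can be perturbed so that $\Lambda_i$ is the graph of an isomorphism between these two spaces. This isomorphism reverses the sign of the form. It takes the planes of the edges shared with $a$ to a $4$-dimensional symplectic subspace $P_i\subset Z_i$, and those of the edges shared with $b$ to $P_i^{\perp}$. The behaviour is then the direct sum of two Lagrangian subspaces, one in each of the $16$-dimensional spaces
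\[ Z_a\oplus P_1\oplus P_2\oplus P_3\quad\text{and}\quad Z_b\oplus P_1^{\perp}\oplus P_2^{\perp}\oplus P_3^{\perp}. \]
Each $P_i$ depends on $16$ parameters, and each of the two Lagrangian subspaces on $36$. So, these behaviours lie in a semialgebraic set of dimension at most $3\cdot16+2\cdot36=120$. Its closure has the same dimension, and contains the graph of every approximable matrix. Since $120<136$, the theorem follows. $\blacksquare$

\medskip
We have not settled whether the cut condition suffices for every network with four systems.

\section{An Illustrative Example}
\label{sec:example}

Consider three oscillators on a ring with one channel. By Theorem \ref{thm:ring}, every interaction among them is approximable. Suppose that the three blocks $\bar R_{ij}$, $i>j$, are invertible, and put
\[ \Theta=\bar R_{21}\bar R_{31}^{-1}\bar R_{32}. \]
If $\bar R$ is implemented, the $C_j$ in (\ref{eq:ring}) are invertible, and $\Theta=C_2^{\top}MC_2$. Since $\Sigma_0$ is symplectic, $M-M^{\top}=\J$. Hence,
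\begin{equation}
\Theta-\Theta^{\top}=\det(C_2)\,\J\neq0. \label{eq:theta}
\end{equation}
Conversely, if $\Theta$ is not symmetric, choose any $C_2$ that satisfies (\ref{eq:theta}), and set
\[ M=C_2^{-\top}\Theta\,C_2^{-1},\quad\Sigma_0=M^{-1}M^{\top},\quad C_1=M^{-1}C_2^{-\top}\bar R_{21},\quad C_3^{\top}=\bar R_{32}C_2^{-1}M^{-1}. \]
The $2\times2$ matrix $\Sigma_0$ has determinant $1$, so it is symplectic, and $I-\Sigma_0=M^{-1}\J$ is invertible. Substitution in (\ref{eq:ring}) returns the three prescribed blocks. Thus, one channel implements such an interaction exactly if and only if $\Theta$ is not symmetric.

The uniform beam-splitter interaction $\sum_{i>j}(q_iq_j+p_ip_j)$ has $\bar R_{ij}=I_2$ and $\Theta=I_2$, so it is not implementable with one channel. To approximate it, let $0<\theta<\pi$, and take
\[ C_1=C_2=C_3=\sqrt{2\sin\theta}\;I_2,\qquad\Sigma_0=e^{-2\theta\J},\qquad R_j=\bar R_{jj}-\cos\theta\;I_2. \]
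Then $M=e^{\theta\J}/(2\sin\theta)$, and (\ref{eq:ring}) gives the prescribed diagonal blocks, together with the blocks $e^{\theta\J}$ for all $i>j$. These tend to $I_2$ as $\theta\to0$. In this limit the couplings become weak and the loop approaches resonance. Some degeneration of this kind is unavoidable for any matrix that is approximable but not implementable. Indeed, by the continuity of (\ref{eq:Rbar}), along any approximating sequence either the parameters or the matrices $(I-\Sigma)^{-1}$ must be unbounded.

\end{document}
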